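# Tightness of Dual Decomposition into Bounded-Treewidth Subgraphs for Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition bounds the optimum of a graphical model by splitting it into subproblems on subgraphs. For binary pairwise models, trees give the local relaxation LP+LOC and cycles give the triplet relaxation LP+TRI. We determine which families of sign patterns make the bound tight, for all potentials, when subgraphs of some fixed treewidth are allowed and subproblems use only edges of nonzero weight. The condition is that every 3-connected signed minor containing an odd-$K_4$ has bounded treewidth. Equivalently, one member of an explicit sequence of planar signed graphs is excluded as a signed minor. The treewidth needed is determined up to a polynomial in general, and up to a constant factor for planar models. We also consider subproblems that may use arbitrary extra edges. In that setting, treewidth 4 suffices for every model that is balanced after deleting two variables, while no fixed treewidth suffices for three.

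## 1 INTRODUCTION

Many algorithms for *maximum a posteriori* (MAP) inference write the energy of a model as a sum of simpler energies and minimize each one separately. The sum of the minima is a lower bound, and the best such bound is the value of a linear program (LP). Subproblems on trees yield the local polytope LOC (Wainwright et al., 2005). When this bound is loose, it is natural to try richer subgraphs, such as small clusters (Sontag et al., 2008), outerplanar graphs (Batra et al., 2010) or graphs of small treewidth (Komodakis et al., 2011). We ask when this strategy is guaranteed to succeed.

The answer depends jointly on the topology and on which edges are attractive or repulsive. Weller et al. (2016) proved that LP+TRI is tight if each block is almost balanced or has treewidth 2. They proposed extending such *hybrid* conditions to stronger relaxations, starting with models that are two deletions from balanced. Weller (2016) then used a theorem of Guenin (2001) to characterize tightness of LP+TRI by a forbidden signed minor. To our knowledge, no corresponding characterization has been given for subproblems of larger treewidth.

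After preliminaries in §2, we give such a characterization in §3. Roughly, cut the model along separators of at most two variables. A fixed treewidth suffices exactly when each remaining piece either has bounded treewidth or is already solved by LP+TRI. Thus the two known reasons for tightness are, after pasting, the only ones. The converse direction combines a family of energies that cannot be split with a new grid theorem for signed graphs, which is proved in the Appendix. In §4, we let subproblems use edges absent from the model, and find a sharp threshold between two and three deletions from balanced.

Throughout, subproblems agree on singleton and pairwise marginals only. The Sherali-Adams hierarchy also enforces agreement on larger sets (Wainwright and Jordan, 2004; Rowland et al., 2017), and we do not characterize its tightness. Related work is discussed where it is used. For recent hybrid results on polynomial-time solvability, see Choi et al. (2025) and Fiorini et al. (2026).

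## 2 PRELIMINARIES

A *signed graph* $G=(\mathcal V,\mathcal E)$ has each edge marked *attractive* or *repulsive*. Parallel edges are allowed, and are ignored when measuring treewidth or connectivity. An *energy* on $G$ is a function

$$f(x)=c-\sum_{i\in\mathcal V}\theta_ix_i-\sum_{e=ij\in\mathcal E}W_e\,x_ix_j,\qquad x\in\{0,1\}^{\mathcal V}. \tag{1}$$

MAP inference is the problem of minimizing $f$. The energy is *valid* if $W_e\ge0$ on attractive edges and $W_e\le0$ on repulsive edges. The $\theta_i$ are unrestricted. The *support* of $f$ is the graph of edges with $W_e\ne0$.

A *decomposition of width $w$* is an identity, holding coefficient by coefficient,

$$f-\min f=f_1+\dots+f_N, \tag{2}$$

where each $f_j$ is a nonnegative energy whose support has treewidth at most $w$ and **lies in the support of $f$**. The $f_j$ need not be valid, and $N$ is unrestricted. The decomposition is *conformal* if every nonzero edge weight of every $f_j$ has the same sign as in $f$.

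Consider the pseudomarginals on the support of $f$ whose restriction to each subgraph of treewidth at most $w$ lies in the marginal polytope of that subgraph. By LP duality, the relaxation over this polytope is tight for $f$ iff (2) exists. The cases $w=1$ and $w=2$ give the bounds of LP+LOC and LP+TRI (see Sontag, 2010).

The *decomposition width* $\operatorname{dw}(G)$ is the least $w\ge1$ such that every valid energy on $G$ has a decomposition of width $w$.

### 2.1 Flipping, Signed Minors and Frustrated Width

A path or cycle is *odd* if it has an odd number of repulsive edges, and *even* otherwise. Odd cycles are also called *frustrated*. *Flipping* a variable replaces $x_i$ by $1-x_i$ and reverses the signs of its edges. It preserves the parity of cycles and the existence of decompositions. A graph with no frustrated cycle is *balanced*, and can be flipped to be attractive (Harary, 1953). A graph is *almost balanced* if deleting one vertex makes it balanced.

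A *signed minor* is obtained by flipping, deleting vertices or edges, and contracting attractive edges. Loops are discarded. An *odd-$K_4$* is a subdivision of $K_4$ in which all four subdivided triangles are frustrated. Its vertices of degree 3 are *branch vertices*, and the others are *subdividing vertices*. Since $K_4$ is cubic, a graph contains an odd-$K_4$ iff it has the all-repulsive $K_4$ as a signed minor.

A *core* of $G$ is a 3-connected signed minor that contains an odd-$K_4$. The *frustrated width* $\operatorname{fw}(G)$ is the largest treewidth of a core, or 0 if there is none.

## 3 RESULTS FOR SUBGRAPHS OF BOUNDED TREEWIDTH

We first describe the obstruction. For $n\ge1$, let

$$U=\{u\in\mathbb Z_{\ge0}^3:u_1+u_2+u_3=n-1\},\qquad D=\{d\in\mathbb Z_{\ge0}^3:d_1+d_2+d_3=n-2\}.$$

The *honeycomb* on $U\cup D$ joins each $d$ to $d+e_1$, $d+e_2$ and $d+e_3$ by attractive edges. It is a triangular patch of the hexagonal lattice. Its $i$th *side* is $S_i=\{u\in U:u_i=0\}$, which has $n$ vertices.

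Add three *terminals* $t_1,t_2,t_3$. Join each $t_i$ to all of $S_i$ by attractive edges, and join the terminals to one another by repulsive edges. Call the result $O_n$. It is planar, and it is attractive once two terminals are deleted. The graph $O_1$ is an odd-$K_4$.

**Theorem 1.** *There is an absolute constant $c>0$ such that every signed graph $G$ satisfies*

$$c\operatorname{fw}(G)^{1/10}\ \le\ \operatorname{dw}(G)\ \le\ \max\{2,\operatorname{fw}(G)\},$$

*and $\operatorname{dw}(G)\ge c\operatorname{fw}(G)$ if $G$ is planar. For any family of signed graphs, the following are equivalent:*

*(i) decomposition width is bounded on the family;*

*(ii) frustrated width is bounded on the family;*

*(iii) for some $n$, no member has $O_n$ as a signed minor.*

We shall derive Theorem 1 from three results.

**Theorem 2.** *Every valid energy on $G$ has a conformal decomposition of width $\max\{2,\operatorname{fw}(G)\}$.*

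**Theorem 3.** *If $O_n$ is a signed minor of $G$, then $\operatorname{dw}(G)\ge n/2$.*

**Theorem 4.** *There is an absolute integer $C$ such that every 3-connected signed graph with an odd-$K_4$ and a $Cn\times Cn$ grid minor has $O_n$ as a signed minor.*

*Proof of Theorem 1.* The upper bound is Theorem 2. A graph of treewidth $k$ has a grid minor of side $\Omega(k^{1/10})$ (Chuzhoy and Tan, 2021), and of side $\Omega(k)$ if it is planar (Robertson et al., 1994). Apply this to a core of largest treewidth, then apply Theorems 4 and 3. Small values of $k$ are covered by $\operatorname{dw}\ge1$.

For the equivalence, Theorem 3 gives (i)⇒(iii). The grid bound and Theorem 4 give (iii)⇒(ii). Theorem 2 gives (ii)⇒(i). □

Since the upper bound is conformal and the lower bound is unrestricted, Theorem 1 also holds if only conformal decompositions are allowed.

### 3.1 Constructing Decompositions

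The first Lemma is known (Weller, 2016; for stable sets, see Gerards, 1989). We include the argument because we need a conformal decomposition.

**Lemma 5.** *If $G$ has no odd-$K_4$, then every valid energy has a conformal decomposition of width 2.*

*Proof.* Add a vertex 0, with $x_0=0$, adjacent to all others. Let $\nu_e(x)$ indicate that $e$ is violated, meaning that it is attractive with unequal ends or repulsive with equal ends. With suitable signs on the new edges,

$$f=\text{const}+\sum_e c_e\nu_e,$$

where all $c_e\ge0$ and $c_e=|W_e|/2$ on $\mathcal E$. The minimum of $\sum_e c_e\nu_e$ is the least weight of an edge set meeting every frustrated cycle.

The enlarged graph has no all-repulsive $K_5$ as a signed minor, since removing the branch set containing 0 would leave an odd-$K_4$ in $G$. For such graphs, Guenin (2001) proved that the least weight above equals the maximum of $\sum_C y_C$, taken over weights $y_C\ge0$ on frustrated cycles with $\sum_{C\ni e}y_C\le c_e$ for all $e$. For an optimal $y$,

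$$f-\min f=\sum_C y_C\Big(\sum_{e\in C}\nu_e-1\Big)+\sum_e\Big(c_e-\sum_{C\ni e}y_C\Big)\nu_e .$$

Each summand is nonnegative, has the required signs, and is supported on a cycle or path of $G$. □

To paste pieces together, we need to know the sign of the message that one piece sends to another.

**Lemma 6.** *Let $f$ be valid, and let $g(x_a,x_b)$ be its minimum over all variables other than $a,b$. Write $g=\text{affine}-\kappa x_ax_b$. If $\kappa<0$, there is an odd $a$–$b$ path. If $\kappa>0$, there is an even one.*

*Proof.* Suppose there is no odd $a$–$b$ path. Add an attractive edge $ab$ of weight zero, and let $B$ be the block containing it. Minimizing over the variables outside $B$ changes only constant and singleton terms.

No frustrated cycle of $B$ uses the new edge. Nor does one avoid it, since two disjoint paths from $\{a,b\}$ to that cycle would give $a$–$b$ paths of both parities. Hence $B$ can be made attractive without flipping $a$ or $b$. The energy is then submodular. Partial minimization preserves submodularity, so $\kappa\ge0$.

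The second statement follows by flipping $b$. □

The next proof uses the familiar idea of composing along small separators (Barahona, 1983; Weller et al., 2016, §5). Two points need care: the added edges must have permitted signs, and they must cancel without increasing treewidth.

*Proof of Theorem 2.* Put $w=\max\{2,\operatorname{fw}(G)\}$, assume $\min f=0$, and use induction on $|\mathcal V|$. If $|\mathcal V|\le3$, or if $G$ is itself a core, take $f$ as the only summand. If $G$ has no odd-$K_4$, use Lemma 5.

Otherwise $G$ is not 3-connected. Write it as the union of edge-disjoint graphs $G_1,G_2$, each with fewer vertices, that share exactly two vertices $a,b$. Split $f=h_1+h_2$ accordingly. Let $g_i(x_a,x_b)$ be the minimum of $h_i$ over its other variables, and let $\kappa_i$ be its edge weight. Then $g=g_1+g_2$ has minimum 0. Define

$$\tau=\begin{cases}\kappa_1/(\kappa_1+\kappa_2)&\text{if }\kappa_1\kappa_2>0,\\ 0&\text{if }\kappa_1=0,\\ 1&\text{otherwise,}\end{cases}\qquad m=\tau g-g_1 .$$

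The partial minima of $h_1+m$ and $h_2-m$ are $\tau g$ and $(1-\tau)g$, so both energies have minimum 0. If $\kappa_1\kappa_2\ge0$, then $m$ is affine, and we apply induction to each side.

Suppose that $\kappa_1\kappa_2<0$. Then $m$ places weight $\kappa_2$ on a new edge $ab$ in $G_1$. Likewise $-m$ places weight $-\kappa_2$, which has the sign of $\kappa_1$, on a new edge $ab$ in $G_2$. By Lemma 6, each new edge can be obtained by contracting a path in the other side. Both enlarged graphs are therefore signed minors of $G$, and induction gives conformal decompositions of width $w$.

Let $Q_j$ and $R_l$ be the summands on the two sides that use the new edge. By conformality, their weights on it are $\alpha_j\kappa_2$ and $-\beta_l\kappa_2$, where $\alpha_j,\beta_l>0$ and $\sum_j\alpha_j=\sum_l\beta_l=1$. Replace these summands by

$$\beta_lQ_j+\alpha_jR_l\qquad\text{for all }j,l.$$

The total is unchanged, and the new edge cancels in each term. Each support lies in two graphs of treewidth at most $w$ glued along an edge, so it has treewidth at most $w$. The signs of all other weights are preserved. □

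### 3.2 An Energy That Cannot Be Split

Identify a configuration of $O_n$ with the set $A$ of variables equal to 1. Call $A$ *feasible* if:

- it contains at most one terminal; and
- whenever it contains a terminal or a vertex of $D$, it contains all neighbors of that vertex in $U$.

Define the linear function

$$\ell(x)=\sum_{u\in U}x_u-\sum_{d\in D}x_d-n\,(x_{t_1}+x_{t_2}+x_{t_3}).$$

After flipping $U$, feasible sets are stable sets. The next Lemma is an instance of the critical-edge method of Chvátal (1975).

**Lemma 7.** *(a) $\ell\ge0$ on feasible sets.*

*(b) An affine function that vanishes on all feasible zeros of $\ell$ is a multiple of $\ell$.*

*(c) For each honeycomb edge, some set with $\ell=-1$ violates the feasibility constraint of that edge and no other.*

*Proof.* For each $i$, the map $d\mapsto d+e_i$ is a bijection from $D$ to $U\setminus S_i$. Hence

$$\sum_{u\in U}x_u-\sum_{d\in D}x_d=\sum_{d\in D}(x_{d+e_i}-x_d)+\sum_{u\in S_i}x_u. \tag{3}$$

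On a feasible set, the right side is nonnegative, and it is at least $n$ if $t_i$ is present. This proves (a).

For $\{i,j,k\}=\{1,2,3\}$ and $d\in D$, let

$$A=\{t_i\}\cup S_i\cup\{y\in U\cup D: y_j\ge d_j,\ y_k\ge d_k\}.$$

This set is feasible. It contains both or neither of $d'$ and $d'+e_i$ for every $d'\in D$, so $\ell(A)=0$ by (3). The only neighbor of $d+e_i$ in $A$ is $d$. Thus $A\setminus\{d+e_i\}$ proves (c), and $A\setminus\{d,d+e_i\}$ is another feasible zero.

It follows that an affine function as in (b) has opposite coefficients at the ends of each honeycomb edge. The honeycomb is connected, so these coefficients are some $\lambda$ on $U$ and $-\lambda$ on $D$. Evaluating at $\emptyset$ and at $\{t_i\}\cup S_i$ shows that the constant term is 0 and that each terminal has coefficient $-n\lambda$. □

*Proof of Theorem 3.* We may assume $n\ge2$. After flipping, $G$ contains disjoint attractive trees, one for each vertex of $O_n$. For each edge of $O_n$, it contains a *link* of the same sign joining the corresponding trees. Evaluate $\ell$ at one chosen vertex of each tree. Let $P$ be the sum of the following penalties:

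- $x_i+x_j-2x_ix_j$ for each tree edge $ij$;
- $x_i(1-x_j)$ for each attractive link $ij$, where $j$ lies in the tree of a vertex of $U$;
- $x_ix_j$ for each repulsive link $ij$.

Then $P=0$ exactly on the configurations that are constant on each tree and represent a feasible set. We call these feasible too. For large $M$, the energy $f=\ell+MP$ is valid and has minimum 0.

Let $h$ be any energy with $0\le h\le f$ whose support lies in that of $f$. On feasible configurations, each edge product $x_ix_j$ equals either 0 or a single variable of $O_n$. Making these substitutions turns $h$ into an affine function on $O_n$. By Lemma 7(b), this function is $\lambda(h)\ell$ for some number $\lambda(h)$.

In any decomposition of $f$, the values $\lambda(f_j)$ sum to 1, so some $\lambda(f_j)$ is positive. Among all $h$ as above with $\lambda(h)>0$ and support inside that of $f_j$, choose one with fewest edges. It has two properties.

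*Its support contains every honeycomb link.* Otherwise, take the set from Lemma 7(c) for a missing link. The substitutions remain correct on all other edges, so $h=-\lambda(h)<0$ there.

*Its support has no vertex of degree 1.* Suppose $y$ is such a vertex, and let $h'=\min_{x_y}h$. This is an energy with smaller support and $0\le h'\le h$. The difference $h-h'$ depends on only two variables. Since $|U|\ge3$, there is $u\in U$ whose tree contains neither of them. Comparing the feasible sets $\emptyset$ and $\{u\}$ gives $\lambda(h')=\lambda(h)$, contrary to minimality.

Now restrict the support of $h$ to the tree of a honeycomb vertex. A component that meets one link of the support must meet a second, as there is no vertex of degree 1. The tree has only three links, so all those in the support meet the same component. Hence the support of $f_j$ has the honeycomb as a minor.

Contracting the edges $\{d,d+e_3\}$ turns the honeycomb into the part of the square grid with $u_1,u_2\ge0$ and $u_1+u_2\le n-1$. This contains a grid of side $\lceil n/2\rceil$ and has at least one edge, so its treewidth is at least $n/2$. □

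### 3.3 Remarks

One might also admit subproblems of unbounded treewidth that are balanced or almost balanced, since these can be solved by graph cuts. Their sign patterns contain no odd-$K_4$, so Lemma 5 splits them into subproblems of width 2. Admitting them therefore does not change the families in Theorem 1.

The lower bound concerns the method of decomposition. Any valid model on $O_n$ is easy to solve by clamping two terminals and computing four minimum cuts.

## 4 RESULTS WITH ADDED EDGES

A relaxation can be strengthened by adding edges of weight zero and requiring subproblems to agree on them. In the strongest version, every pair of variables is available. A *free decomposition* is an identity (2) in which the supports may be any graphs on $\mathcal V$ of the stated treewidth.

Width 1 suffices for balanced models, and width 2 for almost balanced models (Weller et al., 2016). The following result completes this sequence.

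**Theorem 8.** *(a) If deleting two vertices makes $G$ balanced, then every valid energy on $G$ has a free decomposition of width 4.*

*(b) For every $w$, there is a model that is attractive after deleting three variables and has no free decomposition of width $w$.*

*Proof of (a).* Let $s,t$ be the two vertices. Flip so that $G-\{s,t\}$ is attractive, and assume $\min f=0$. For each value of $(x_s,x_t)$, minimizing $f$ is a minimum cut problem (Hammer, 1965). The residual capacities of a maximum flow give

$$f=\rho+\sum_{e=uv}\big[\alpha_ex_u(1-x_v)+\beta_ex_v(1-x_u)\big]+\sum_v\big[\gamma_vx_v+\delta_v(1-x_v)\big]. \tag{4}$$

The sums range over $G-\{s,t\}$. The coefficients $\rho,\alpha_e,\beta_e,\gamma_v,\delta_v$ are nonnegative functions of $(x_s,x_t)$, and $\alpha_e+\beta_e=W_e$.

Associate the bracket of a vertex $v$ with an edge $v0$ to a new vertex 0, where $x_0=0$. Every bracket $T_e$, for $e=uv$, is now a quadratic polynomial plus

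$$\kappa_e\,x_sx_t\,(x_u-x_v)$$

for some real $\kappa_e$. These cubic parts sum to zero because $f$ is quadratic. In other words, $\kappa$ is a circulation.

Decompose this circulation into directed cycles $C$ with amounts $y_C>0$, so that $\sum_{C\ni e}y_C=|\kappa_e|$. The function

$$f_C=\sum_{e\in C}\frac{y_C}{|\kappa_e|}\,T_e$$

is nonnegative, and its cubic parts cancel. Deleting $s,t$ from its support leaves at most a cycle or path, so the support has treewidth at most 4. The terms of (4) not yet used are $\rho$ and the brackets with $\kappa_e=0$. Each is a nonnegative quadratic in at most four variables. □

With three deleted variables, the corresponding circulation is vector valued. We construct one that has no proper part.

*Proof of (b).* Let $\Gamma$ be a connected cubic bipartite graph with girth at least 6 and treewidth greater than $w$, such as a large hexagonal lattice on a torus. Properly color its edges 1, 2, 3, and direct them from one vertex class to the other. Subdivide each edge of color 1 or 2 into a directed path of four arcs.

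Take three further binary variables $r,s,t$, and give each arc a $\{0,1\}$-valued label $\sigma_e(r,s,t)$ as follows.

- The four arcs of a color 1 edge receive, in order, $rs$, $\ 1-r+rs$, $\ 1-r-s+rs$ and $1-s+rs$.
- The arcs of a color 2 edge receive the same labels with $(r,s)$ replaced by $(1-r,t)$.
- A color 3 edge receives $1-rs-(1-r)t$.

For an arc $e=(u,v)$, put

$$\phi_e=\sigma_ex_u(1-x_v)+(1-\sigma_e)x_v(1-x_u)=x_v-x_ux_v+\sigma_e\,(x_u-x_v),$$

and let $f=\sum_e\phi_e$. Modulo affine functions, the labels of the three colors are

$$rs,\qquad -rt,\qquad rt-rs. \tag{5}$$

So the cubic terms cancel at every vertex, and $f$ is an energy with minimum 0. It is attractive once $r,s,t$ are deleted.

We claim that every quadratic $h$ vanishing on the zeros of $f$ is a multiple of $f$. Some summand of any free decomposition then has the full support of $f$, which proves (b).

Fix $(r,s,t)$ and reverse the arcs with label 0. The zeros of $f$ are the vertex sets with no outgoing arc, which we call *closed*. The four labels on a subdivided edge are never all equal. Hence the orientation is acyclic, and every directed path has at most $3+1+3=7$ arcs.

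*Any two nonadjacent vertices $u,v$ are joined by no directed path for some value of $(r,s,t)$.* The subdivided graph has girth at least 15, so at most one $u$–$v$ path has length at most 7. It suffices to make an inner vertex of this path a source or sink of the path. There are three cases.

- At a subdividing vertex, the two labels are distinct functions, so choose a value where they differ.
- In the first class of $\Gamma$, the three labels indicate a partition of $\{0,1\}^3$ into nonempty sets, so any two can both be made 0.
- In the second class, all three labels equal 1 when $s=t=0$.

For this value of $(r,s,t)$, let $A$ be the set of vertices reachable from $u$ or $v$, other than $u$ and $v$ themselves. The sets $A$, $A\cup\{u\}$, $A\cup\{v\}$ and $A\cup\{u,v\}$ are all closed. Taking their mixed difference shows that $h$ has no $x_ux_v$ term.

Let $-c_e$ be the coefficient in $h$ of the product along arc $e$. For each $(r,s,t)$, the function $h-\sum_ec_e\phi_e$ is affine in the remaining variables and vanishes on closed sets. By acyclicity, there is a chain of closed sets that starts at $\emptyset$ and adds every vertex, one at a time. Thus $h=\sum_ec_e\phi_e$.

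Finally, $h$ has no cubic terms. By (5), the $c_e$ must therefore be equal on the arcs at any vertex. By connectivity they are all equal, which proves the claim. □

## 5 DISCUSSION

For decomposition into subgraphs of a binary pairwise model, we have given a necessary and sufficient hybrid condition for tightness at bounded treewidth. On a 3-connected model, a single odd-$K_4$ has a global effect. Without it, cycles suffice however large the treewidth is. With it, some potentials require a subproblem that contains a grid comparable to the largest grid minor of the model.

Our results also bear on the question of Weller et al. (2016) about two deletions. For the Sherali-Adams relaxation $\mathcal L_{k+2}$, tightness after $k$ deletions follows from the standard conditioning property (see Laurent, 2003), since conditioning on the deleted variables leaves a point of LOC on a balanced model. With only pairwise agreement and bounded treewidth, there is a limit to the number of deletions that can always be handled. It is exactly one if subproblems keep to the edges of the model (Lemma 5 and Theorem 3), and exactly two if edges may be added (Theorem 8).

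Several questions remain open. We have not characterized all sign patterns with free decompositions of bounded width, nor those for which a fixed Sherali-Adams level is tight. Our lower bounds show that a gap exists but do not estimate its size. We also do not know whether $\operatorname{dw}(G)=\Omega(\operatorname{fw}(G))$ holds for all graphs.

# APPENDIX: PROOF OF THE GRID THEOREM

This Appendix proves Theorem 4. In §6, we find a balanced grid disjoint from an odd-$K_4$. In §7, we show how to move a branch vertex of an odd-$K_4$ to a prescribed place. In §8, we combine the two.

The closest earlier result is due to Gollin and Wiederrecht (2023). They showed that a 2-connected graph of large treewidth with an odd cycle contains a large grid with one parity-breaking edge as an odd minor. Theorem 4 is the analog for 3-connectivity and odd-$K_4$.

## 6 Finding a Balanced Grid Away from an Odd-$K_4$

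We use the irrelevant vertex theorem for paths of prescribed parity (Huynh, 2009; see also Kawarabayashi et al., 2011; Liu and Yoo, 2025), in the following form.

> For every $k$ there is a $t$ with this property. If a signed graph of treewidth at least $t$ contains $k$ vertex-disjoint paths, then it contains $k$ vertex-disjoint paths with the same ends and parities that together miss at least one vertex.

Given an odd-$K_4$, delete its branch vertices and any vertex that is the whole interior of a subdivided edge. This removes at most 10 vertices and leaves at most six disjoint paths, to which we apply the theorem. Hence there is a constant $t_0\ge2$ such that every signed graph of treewidth at least $t_0$ with an odd-$K_4$ has an odd-$K_4$ that misses a vertex.

**Lemma 9.** *If $G$ has an odd-$K_4$ and a grid minor of side $t_0m$, then there is a vertex set $X$ such that $G[X]$ has a grid minor of side $m$ and $G-X$ has an odd-$K_4$.*

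*Proof.* Divide the grid into $t_0^2$ subgrids of side $m$. Call the union of the branch sets of a subgrid a *region*. Consider all graphs obtained by flipping, deleting vertices outside the regions, and contracting attractive edges within regions. Among those that contain an odd-$K_4$, let $G'$ have fewest vertices.

The regions still form a grid minor of side $t_0$ in $G'$, so some odd-$K_4$ misses a vertex $y$. If $y$ lay outside the regions, we could delete it. If its region had another vertex, we could contract $y$ into a neighbor there, flipping $y$ first if needed. Both operations preserve that odd-$K_4$.

Hence $y$ is the image of an entire region $X$. The result follows because $G'-y$ is a signed minor of $G-X$. □

**Lemma 10.** *A signed grid of side $m=112r$ can be flipped so that its attractive edges contain a grid minor of side $r$.*

*Proof.* Flip to minimize the number of repulsive edges. At least half of every edge cut is then attractive. Let $k$ be the treewidth of the spanning subgraph of attractive edges. It has a set $S$ of at most $k+1$ vertices whose removal leaves components of size at most $m^2/2$.

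We claim that $k+1\ge m/16$. This is clear if $|S|>m^2/4$. Otherwise, some union $A$ of components has size between $m^2/4$ and $3m^2/4$.

At least $m/2$ grid edges leave $A$. If not, more than half the rows and more than half the columns would be uncut. These would all lie on one side of the cut and cover more than $3m^2/4$ vertices, which is impossible. So at least $m/4$ attractive edges leave $A$. They all end in $S$, and hence $4(k+1)\ge m/4$, as claimed.

Thus $k\ge6r$. A planar graph of treewidth at least $6r$ has a grid minor of side $r$ (Robertson et al., 1994). □

## 7 Moving a Branch Vertex

Let $H$ be an odd-$K_4$ and let $v\notin H$. A *fan* consists of three paths from $v$ to distinct branch vertices of $H$, disjoint except at $v$. We always stop each path at the first branch vertex that it meets.

**Lemma 11.** *If $v\notin H$ has degree 3 and has a fan to the odd-$K_4$ $H$, then $v$ is a branch vertex of some odd-$K_4$.*

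*Proof.* Take a counterexample with fewest vertices. The conclusion lifts back through deletions, and through contractions of edges not incident with $v$, with flips made as needed. Therefore every choice of $H$ and fan has three properties.

1. *Every vertex other than $v$ is in $H$.* Otherwise delete it or, if it is on the fan, contract it into its successor.
2. *Every subdividing vertex is on the fan.* Otherwise contract it into a neighbor in $H$.
3. *No fan edge is in $H$.* Such an edge has a subdividing end, so it could be contracted.

Let the fan paths $F_1,F_2,F_3$ end at $b_1,b_2,b_3$, and let $b_0$ be the fourth branch vertex. If an edge of $H$ joined $b_0$ to a subdividing vertex, we could divert a fan path along it, contrary to property 3. So the three edges at $b_0$ are not subdivided.

Write $i\to j$ if an edge of $H$ joins $b_i$ to a subdividing vertex on $F_j$. These arrows form no directed cycle or loop. Otherwise, for each arrow $i\to j$ on the cycle, we could divert $F_j$ to $b_i$ along the corresponding edge, again contradicting property 3. Hence some index, say 3, has no outgoing arrow. All subdividing vertices then lie on the $b_1$–$b_2$ path.

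Suppose there is such a vertex. Then both 1 and 2 have outgoing arrows, and one of these must point to 3. So the vertex $y$ preceding $b_3$ on $F_3$ is subdividing. The edge $yb_3$ splits the frustrated triangle $b_1b_2b_3$ into two cycles, exactly one of which is frustrated. By symmetry, assume that this is the cycle through $b_2$.

Replace the edge $b_1b_3$ of $H$ by $yb_3$. This gives a subdivision $H'$ of $K_4$ with branch vertices $y,b_2,b_3,b_0$. Its triangles $yb_2b_3$, $b_0b_2b_3$ and $yb_2b_0$ are frustrated, and hence so is the fourth. The paths

$$F_1+b_1b_0,\qquad F_2,\qquad F_3-b_3$$

form a fan to $H'$ that uses an edge of $H'$. This contradicts property 3.

Thus $H$ is an unsubdivided $K_4$, and $v$ is adjacent to $b_1,b_2,b_3$. Flip so that every edge of $H$ is repulsive. If the three edges at $v$ have the same sign, then $v,b_1,b_2,b_3$ span an odd-$K_4$. Otherwise, say that $vb_3$ differs from the other two. The path $vb_3b_0$ then has the same parity as $vb_1$ and $vb_2$, so $v,b_1,b_2,b_0$ are the branch vertices of an odd-$K_4$. In either case we have a contradiction. □

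## 8 Completing the Proof of Theorem 4

We need a special case of result 2.1 of Marx et al. (2017). Its separation hypothesis holds automatically in a 3-connected graph.

> Let $G$ be 3-connected, let $Z$ be a set of three vertices, and let $g\ge3$. Any model in $G$ of a grid of side greater than $3(g+6)$ has a $g\times g$ subgrid with this property. With a suitable labeling of the subgrid, three disjoint paths join $Z$ to the branch sets of $(1,1),(2,1),(3,1)$, and meet the branch sets of the subgrid only at their last vertices.

*Proof of Theorem 4.* Put $g=2n+2$ and $r=3(g+6)+1$. Choose $C$ so that $Cn\ge112\,t_0r$ for all $n\ge1$.

By Lemmas 9 and 10, after flipping, $G$ contains an odd-$K_4$ $H$ and a disjoint model of the $r\times r$ grid that uses only attractive edges. Apply the result above, with $Z$ consisting of three branch vertices of $H$. Keep only $H$, the three paths and the model of the subgrid, and contract the branch sets of the subgrid. We obtain an attractive $g\times g$ grid whose *roots* $(1,1),(2,1),(3,1)$ are joined to $Z$ by disjoint paths.

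In the union of $H$ and these paths, identify the roots to a single vertex $v$. It has degree 3, lies outside $H$, and has a fan to $H$. By Lemma 11, it is a branch vertex of an odd-$K_4$.

Separate the roots again. The three subdivided edges at $v$ become disjoint paths from the roots to the other three branch vertices. Make these paths attractive by flipping vertices outside the grid, and contract them. The remaining three subdivided edges are now odd, so each contracts to a repulsive edge. We have obtained an attractive $g\times g$ grid with a repulsive triangle on its roots.

It remains to find $O_n$ in this graph. Using (row, column) coordinates, place

$$u\in U\ \text{ at }\ (n+2-u_2,\ 2u_1+u_2+3),\qquad d\in D\ \text{ at }\ (n+2-d_2,\ 2d_1+d_2+4).$$

Every honeycomb edge is then a grid edge. The honeycomb occupies a triangle in rows $3,\dots,n+2$. The side $S_1$ consists of the left ends of its rows, $S_3$ consists of the right ends, and $S_2$ lies in its bottom row. Take the following branch sets for the terminals.

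- For $t_1$: the vertices $(2,1),(2,2)$, and all vertices to the left of the honeycomb in rows $3,\dots,n+2$, excluding column 1.
- For $t_2$: row $n+3$, and column 1 from row 3 to row $n+3$.
- For $t_3$: row 1, the vertex $(2,2n+2)$, and all vertices to the right of the honeycomb in rows $3,\dots,n+2$.

These sets are disjoint and connected. Each contains one root and is adjacent to every vertex of the required side. Contracting them and deleting unused vertices and edges gives $O_n$. □
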